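# How many abrupt changes does it take to imitate a gradual one? A sharp $T^{2/5}$ law for regular paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when $T$ independent observations from a gradually changing distribution can be distinguished from every independent sequence with at most $K$ abrupt changes, whatever the change times and the distributions between them. The gradual path is assumed regular: its likelihood has a piecewise second-order expansion, with Fisher information $I(u)$. For $K\asymp T^{2/5}$, we prove that no level-$\alpha$ test, even one that knows the path, has asymptotic power above

$$\Phi\Big(c_*\,TK^{-5/2}\Big(\int_0^1I(u)^{1/3}du\Big)^3-z_\alpha\Big).$$

Here $c_*\in[1/35,1/28]$ is a universal constant defined by a variational problem. One test that does not know the path attains this power. It works with any bounded characteristic kernel with a separable feature space, provided the embedded path is Lipschitz and non-constant. We also give a finite-sample, distribution-free lower confidence bound for the number of changes that reaches order $T^{2/5}$ on such paths. Procedures that count changes by locating them cannot exceed order $T^{1/3}$.

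## 1 Introduction

There are two standard descriptions of a distribution that varies over time. In the abrupt model it is constant between change points. In the gradual model it moves continuously. Work on gradual change is motivated by the view that the first description is often wrong. But a fine staircase approximates any continuous path, so data can support this view only up to some number of steps. This paper determines that number for regular paths.

**Gradual change.** Hušková (1999) studied parametric gradual changes. Vogt and Dette (2015) gave a nonparametric treatment, and Nie and Nicolae (2021) used kernels to cover arbitrary data types and unspecified features. Recent contributions include Kirch et al. (2026) and Hušková et al. (2026). These papers test for the presence of a change or estimate its start. They do not test whether several abrupt changes would explain the data.

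**Counting abrupt changes.** Rejecting all models with at most $K$ changes amounts to a lower confidence bound on the number of changes, a form of one-sided inference (Donoho, 1988). The bounds of Frick et al. (2014) and Fryzlewicz (2024) rest on disjoint intervals on which constancy is rejected. Li et al. (2019) study such multiscale methods as estimators when the signal is not a step function. To our knowledge, the largest number of changes that can be ruled out under a gradual change was not known, even for a Gaussian mean.

**Contributions.** For independent observations, and under the assumptions of Section 2, we prove the following.

1. The kernel CUSUM statistic divided by an estimate of quadratic variation gives a lower confidence bound for the number of changes. It is valid in finite samples and has order $T^{2/5}$ on non-constant Lipschitz paths (Theorem 4.1).
2. For regular paths we find the exact asymptotic power envelope, and one test that attains it without knowing the path. The path enters the envelope only through $\int I^{1/3}$. This is our main result (Theorem 4.2).
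3. For regular paths, procedures based on disjoint significant intervals are limited to order $T^{1/3}$ (Theorem 4.5). One can therefore prove the existence of polynomially more changes than one can locate.

## 2 Problem Statement

Let $Y_1,\dots,Y_T$ be independent elements of a measurable space, with laws $Q_1,\dots,Q_T$. A *change* is an index $t$ with $Q_t\ne Q_{t+1}$. Let $\mathcal A_T(K)$ be the set of all product laws with at most $K$ changes. We test

$$H_0:\ \text{the law of the data belongs to }\mathcal A_T(K)$$

against the gradual alternative $\mathbb P_T=\bigotimes_{t=1}^TP_{t/T}$, where $(P_u)_{u\in[0,1]}$ is a fixed path. Write $\mathbb E_u$ for expectation under $P_u$, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Assumption 1.** The kernel $k$ is measurable and positive semidefinite, satisfies $k(y,y)\le1$, and has a separable reproducing kernel Hilbert space $\mathcal H$.

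Put $\phi(y)=k(y,\cdot)$ and $\mu(u)=\mathbb E_u\phi(Y)$. The kernel is *characteristic* if distinct distributions have distinct mean embeddings.

**Assumption 2.** The map $\mu:[0,1]\to\mathcal H$ is Lipschitz and non-constant.

**Assumption 3 (regular path).** The path is continuous in total variation. There are a finite set $S$ with $\{0,1\}\subseteq S\subset[0,1]$ and constants $c_0\in(0,1/2]$, $C_0<\infty$ with the following property. Put $d(u)=\operatorname{dist}(u,S)$. For each $u\notin S$ there is a score $s_u$ such that, for $|h|\le c_0d(u)$, we have $P_{u+h}\ll P_u$ and

$$I(u):=\mathbb E_us_u^2\le\frac{C_0}{d(u)},\qquad \mathbb E_u\Big(\frac{dP_{u+h}}{dP_u}-1-hs_u\Big)^2\le\frac{C_0h^4}{d(u)^3}.\tag{1}$$

Off $S$, the function $I$ is continuous and $\mathbb E_us_u^4$ is locally bounded.

Equation (1) implies $\mathbb E_us_u=0$. The set $S$ accommodates the start and the end of a transition. Define

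$$A=\int_0^1I(u)^{1/3}\,du<\infty .$$

**Examples.** Assumption 3 holds for an exponential family whose natural parameter follows a continuous, piecewise $C^2$ curve in the interior of the parameter space. For $P_u=N(f(u),1)$ we get $A=\int|f'|^{2/3}$.

It also holds for the linear mixture transition in Equation (21) of Nie and Nicolae (2021), with arbitrary end distributions. If $\pi(u)$ is the mixing weight, the remainder in (1) vanishes, and $I\le\pi'^2/\{\pi(1-\pi)\}$ during the transition.

In both examples the path is Lipschitz in total variation. Assumption 2 therefore holds whenever the path is non-constant and the kernel is characteristic.

Some regularity is necessary. If $P_u$ is the point mass at $u$, every law in $\mathcal A_T(K)$ gives the gradual sequence probability at most $2^{-(T-K-1)}$.

## 3 Methodology

The exponent has a simple heuristic explanation. A staircase with $K$ steps misses a smooth path by about $1/K$, which leaves residual energy $T/K^2$. Random step times spread this energy over about $K$ directions, and the noise energy in those directions fluctuates by $\sqrt K$. The two balance at $K\asymp T^{2/5}$. Both procedures below reject the abrupt model when the data are too smooth to come from a staircase.

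### 3.1 A lower confidence bound

For $T\ge6$, let $B=\lceil T^{2/5}\rceil$ and $m=\lfloor T/(2B)\rfloor$. Cut the first $2mB$ observations into $B$ consecutive bins of equal size. Let $\hat\mu^o_b$ and $\hat\mu^e_b$ be the averages of $\phi(Y_t)$ over the odd and the even positions of bin $b$. Let $\hat\mu_b$ be their mean, and $\hat\mu_\bullet$ the mean of all the $\hat\mu_b$. Define

$$\widehat{\mathcal D}=\max_{c\le B}\Big\|\frac1B\sum_{b\le c}(\hat\mu_b-\hat\mu_\bullet)\Big\|^2,\qquad \hat q=\sum_{b<B}\langle\hat\mu^o_{b+1}-\hat\mu^o_b,\ \hat\mu^e_{b+1}-\hat\mu^e_b\rangle .$$

The first statistic is the kernel CUSUM of Nie and Nicolae (2021) on a grid. The second estimates quadratic variation. With $[x]_+=\max(x,0)$, put

$$\hat K=\min\left\{B,\ \frac{4\,[\widehat{\mathcal D}^{1/2}-2(\alpha mB)^{-1/2}]_+^2}{[\hat q]_++12\sqrt B/(\alpha m)+6B^2/m^2}\right\}.\tag{2}$$

### 3.2 The least visible staircase

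A *sawtooth* is a real function $r$ on the circle $\mathbb R/\mathbb Z$ that has integral zero and has slope $-1$ apart from finitely many jumps. Write $\#r\ge1$ for its number of jumps. Up to a constant, a sawtooth is a step function minus the identity on $[0,1)$.

The *spectrum* of a random sawtooth is $\sigma=(\mathbb E|\hat r_j|^2)_{j\in\mathbb Z\setminus\{0\}}$, where $\hat r_j$ are the Fourier coefficients. For $a\ge1$, let $\mathcal C(a)$ be the convex set of square-summable spectra of random sawteeth with $\mathbb E\,\#r\le a$. Put

$$v(a)=\inf_{\sigma\in\mathcal C(a)}\|\sigma\|_2 .$$

**Proposition 3.1.** *The limit $c_*=\lim_{a\to\infty}a^{5/2}v(a)/\sqrt2$ exists, and $1/35\le c_*\le1/28$. For every $a\ge1$ there is an even, nonnegative sequence $w=w(a)$ such that*

$$\|w\|_2=1,\qquad\langle w,\sigma\rangle\ge v(a)\quad\text{for all }\sigma\in\mathcal C(a).\tag{3}$$

### 3.3 An efficient test

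Let $L=\lceil\log T\rceil$, $n=\lceil T^{1/20}\rceil$ and $T'=T(1-1/L)$. Reserve every $L$-th observation for training. Divide $[0,1]$ into equal intervals $J_1,\dots,J_n$.

**Learning the direction of change.** Let $\hat\Sigma_i$ be the empirical covariance operator of the training features in $J_i$. Let $\hat\delta_i$ be $2n$ times the difference between their averages on the right and left halves of $J_i$. Define

$$\hat I_i=\langle\hat\delta_i,(\hat\Sigma_i+L^{-1})^{-1}\hat\delta_i\rangle,\qquad\psi_i=\hat I_i^{-1/2}(\hat\Sigma_i+L^{-1})^{-1}\hat\delta_i .\tag{4}$$

This is a regularized kernel Fisher discriminant (Harchaoui et al., 2008). Retain $J_i$ if $L^{-1}\le\hat I_i\le L$, and put $\hat A=n^{-1}\sum_{i\text{ retained}}\hat I_i^{1/3}$. If $\hat A<1/L$, accept $H_0$.

**Forming blocks.** Put

$$\varepsilon=T'\Big(\frac{L\hat A}{K}\Big)^3,\qquad m_i=\Big\lceil\Big(\frac{\varepsilon T'^2}{\hat I_i}\Big)^{1/3}\Big\rceil .\tag{5}$$

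Cut the non-training observations of each retained $J_i$ into consecutive blocks of size $m_i$, and discard the remainder. Let $N$ be the total number of blocks and let $a=1+K/N$. Let $W$ be the operator on $L^2[0,1]$ that annihilates constants and multiplies the $j$-th Fourier coefficient by $w_j(a)$.

**Measuring residual energy.** Consider a block $b$ of size $m$ in $J_i$, and let $Z_1,\dots,Z_m$ be the values of $\psi_i$ at its observations. Put $e_t=\sqrt m\,\mathbb I_{((t-1)/m,\,t/m]}$ and $\omega=\langle e_1,We_1\rangle$. With indices taken modulo $m$, define

$$\hat\rho_b(x)=\sum_{t=1}^mZ_te_t(x)-\sqrt\varepsilon\,x,\qquad D_b(Z)=\frac1{2n}\sum_{h=1}^n\sum_{t=1}^m(Z_{t+h}-Z_t)^2,$$

$$X_b=\langle\hat\rho_b,W\hat\rho_b\rangle-\omega D_b(Z).\tag{6}$$

The second term of (6) corrects for the noise variance. The test $\varphi_T^*$ rejects $H_0$ when

$$N\varepsilon\,v(a)-\sum_bX_b>z_\alpha\hat s,\qquad\hat s^2=\max\Big\{\frac NL,\ \sum_bX_b^2\Big\}.\tag{7}$$

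If $T$ is too small for these quantities to be defined, the test accepts.

## 4 Theory

Let $\mathcal D$ be the value of $\widehat{\mathcal D}$ when each $\hat\mu_b$ is replaced by its expectation $\mu_b$. Let $q=\sum_{b<B}\|\mu_{b+1}-\mu_b\|^2$.

**Theorem 4.1.** *Suppose Assumption 1 holds, $T\ge6$ and $\alpha\in(0,1)$.*

*(1) For every $K$ and every law in $\mathcal A_T(K)$, we have $\hat K\le K$ with probability at least $1-\alpha$.*

*(2) For any sequence of product laws with $\liminf\mathcal D>0$, we have $1/\hat K=O_p(q+T^{-2/5})$. In particular, $T^{2/5}/\hat K=O_p(1)$ under $\mathbb P_T$ if Assumption 2 holds.*

The next theorem shows that this order is optimal for regular paths, and gives the exact boundary. A sequence of tests $\varphi_T$ has *asymptotic level $\alpha$* if

$$\limsup_{T\to\infty}\ \sup_{\mathbb Q\in\mathcal A_T(K)}\mathbb E_{\mathbb Q}\varphi_T\le\alpha .$$

**Theorem 4.2.** *Let $\alpha\in(0,1/2)$, and let $K=K_T$ satisfy $TK^{-5/2}\to\theta\in(0,\infty)$. For a regular path put $\lambda=c_*\theta A^3$.*

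*(1) Under Assumption 3, every sequence of tests of asymptotic level $\alpha$, including tests that depend on the path, satisfies*

$$\limsup_{T\to\infty}\mathbb E_{\mathbb P_T}\varphi_T\le\Phi(\lambda-z_\alpha).$$

*(2) Under Assumption 1, the test $\varphi_T^*$ has asymptotic level $\alpha$.*

*(3) Under Assumptions 1, 2 and 3, if the kernel is characteristic, then*

$$\lim_{T\to\infty}\mathbb E_{\mathbb P_T}\varphi^*_T=\Phi(\lambda-z_\alpha).$$

**Corollary 4.1.** *Suppose Assumptions 1, 2 and 3 hold and the kernel is characteristic. If $TK^{-5/2}\to\theta\in[0,\infty]$, then*

$$\inf\big\{\mathrm{TV}(\mathbb P_T,\mathbb Q):\ \mathbb Q\text{ is a mixture of laws in }\mathcal A_T(K)\big\}\longrightarrow2\Phi(c_*\theta A^3/2)-1 .$$

*Thus random sequences with $K\gg T^{2/5}$ abrupt changes can imitate the gradual change with vanishing total variation error. Those with $K\ll T^{2/5}$ can be distinguished from it with vanishing error probability.*

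*Remark 4.3.* The proof of part (1) uses only staircases whose distributions lie on the path, while part (2) covers arbitrary distributions. There is therefore no asymptotic loss from having no parametric model, or from not knowing which feature changes.

*Remark 4.4.* The optimal weights $w(a)$ are not explicit. The analysis of the test uses only (3) and the asymptotic size of the bound in (3). Inequality (9) below supplies explicit weights with an explicit bound. With these, the test keeps its level and has asymptotic power at least $\Phi(\theta A^3/35-z_\alpha)$. The loss in $K$ is a factor of at most $(35/28)^{2/5}<1.1$.

A *locating procedure of level $\alpha$* reports pairs $s<t$ such that the intervals $(s,t]$ are disjoint. It must satisfy the following guarantee whenever $Q_1,\dots,Q_T\in\{P_u:u\in[0,1]\}$: with probability at least $1-\alpha$, no reported pair has $Q_s=\dots=Q_t$.

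**Theorem 4.5.** *Under Assumption 3, let $\hat N$ be the number of pairs reported by a locating procedure of level $\alpha$. If $x_T/T^{1/3}\to\infty$, then $\limsup_T\mathbb P_T(\hat N\ge x_T)\le\alpha$.*

## 5 Discussion

For regular paths, the gradual model is statistically distinguishable from the abrupt model up to order $A^{6/5}T^{2/5}$ changes, and no further. Between $T^{1/3}$ and $T^{2/5}$ changes, the evidence against the abrupt model is collective and cannot be assigned to individual intervals.

The results have three limitations. We assume independence. We do not have a closed form for $c_*$. The level of $\varphi_T^*$ is asymptotic, although uniform over the null, and its tuning parameters were chosen for the proof and have not been assessed by simulation.

## A Summary of the Proposed Procedure

**Algorithm 1** Testing for at most $K$ abrupt changes

1. **input**: data, kernel $k$, number $K$, level $\alpha$.
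2. **prepare**: compute $\hat I_i$, $\psi_i$ and $\hat A$ from the training observations by (4). If $\hat A<1/L$, accept.
3. **blocks**: form blocks by (5) and compute each $X_b$ by (6).
4. **decision**: reject if (7) holds.
5. (optional) report the finite-sample bound $\hat K$ from (2).

## B Technical Proofs

**Notations.** The letter $C$ denotes a finite constant that does not depend on $T$ and may change between lines. The Hellinger distance is $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. We use $\mathrm{TV}\le H$, $H^2\le\chi^2$, and the subadditivity of $H^2$ over products.

### B.1 Technical Lemmas

**Lemma 1** (Whittle, 1960). *If $\xi_t$ are independent and centered with $\mathbb E\xi_t^4\le\kappa$, then*

$$\mathbb E\Big(\sum_{s\ne t}G_{st}\xi_s\xi_t\Big)^4\le C\kappa^2\Big(\sum_{s\ne t}G_{st}^2\Big)^2$$

*for an absolute constant $C$.*

**Lemma 2.** *Under Assumption 3, $H(P_u,P_{u'})\le C\int_u^{u'}d(x)^{-1/2}dx$ for $u\le u'$.*

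For the next lemma, let $r$ be a rotation-invariant random sawtooth with $\|r\|_\infty\le M$, where $M\ge1$. Then $\mathbb Er(x)=0$ for every $x$. The covariance $\gamma(x)=\mathbb E[r(0)r(x)]$ is continuous and periodic, and $\int_0^1\gamma^2=\|\sigma\|_2^2$.

On an interval $F=[x,x+\ell)$, the map $u\mapsto u+\ell\,r((u-x)/\ell)$ is a step function with at most $\#r+1$ pieces. The *imitation on $F$* first draws $r$. It then draws independent $Y_t\sim P_{t/T+h_t}$ for $t/T\in F$, where $h_t=\ell\,r((t/T-x)/\ell)$.

**Lemma 3.** *Under Assumption 3, put $d=\inf_Fd(u)$ and $\epsilon_F=T\ell^3/d$. Suppose $M\ell\le c_0d$, $T\ell\ge1$ and $\epsilon_F\le1$. The likelihood ratio of the imitation on $F$ with respect to the gradual law is $\Lambda_F=1+V_F+R_F$, where*

$$V_F=\ell^2\sum_{t<t'}\gamma\Big(\frac{t'-t}{T\ell}\Big)s_{t/T}(Y_t)\,s_{t'/T}(Y_{t'})$$

*and the sum runs over sample points in $F$. Under the gradual law both terms are centered, and*

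$$\mathbb EV_F^2\le C\epsilon_F^2,\qquad\mathbb ER_F^2\le C\epsilon_F\big(\ell^2/d^2+\epsilon_F^2\big).$$

*The constant depends only on $M$ and $C_0$.*

### B.2 Proof of Proposition 3.1

**Reduction to bounded sawteeth.** On the event $\{\|r\|_\infty+\#r>M\}$, replace $r$ by a fixed sawtooth with one jump. This does not increase $\mathbb E\,\#r$, and it increases $\|\sigma\|_2$ by at most a constant times the probability of the event. An independent uniform rotation changes neither $\#r$ nor $\sigma$. Hence $v(a)$ is also the infimum over rotation-invariant random sawteeth with $\|r\|_\infty+\#r$ bounded.

The spectrum consists of diagonal entries of the kernel $\mathbb E[r(x)r(y)]$ in the Fourier basis. Bessel's inequality gives

$$\|\sigma\|_2^2\le\int_0^1\!\!\int_0^1\big(\mathbb E[r(x)r(y)]\big)^2dx\,dy.\tag{8}$$

This remains true if a random constant is added to $r$ on the right-hand side.

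**Existence of the limit.** Take $p$ independent copies $r_0,\dots,r_{p-1}$ of a bounded, rotation-invariant random sawtooth with $\mathbb E\,\#r\le a$ and spectrum $\sigma$. Place $r_i(px-i)/p$ on $[i/p,(i+1)/p)$. The result is a sawtooth with at most $p(a+1)$ jumps in expectation. Its covariance vanishes off the $p$ diagonal squares, so the right-hand side of (8) equals $p^{-5}\|\sigma\|_2^2$. Therefore

$$v(p(a+1))\le p^{-5/2}v(a).$$

Since $v$ is nonincreasing, $\limsup_{x\to\infty}x^{5/2}v(x)\le(a+1)^{5/2}v(a)$ for every $a$. Taking the lower limit in $a$ shows that the limit exists and is finite.

**Lower bound.** The jumps of $r$ form a signed measure $\nu$ with $\#r$ atoms and total mass one. For $j\ne0$ we have $\hat\nu_j=2\pi ij\,\hat r_j$.

Let $(g_j)_{j\in\mathbb Z}$ be even, nonnegative and summable. The Hermitian matrix $(\sqrt{g_jg_l}\,\hat\nu_{j-l})_{j,l}$ has rank at most $\#r$ and trace $\sum_jg_j$. Its squared Hilbert–Schmidt norm is $\sum_j(g*g)_j|\hat\nu_j|^2$, and this is at least $(\sum_jg_j)^2/\#r$. This is the trace–rank argument behind the bound of Welch (1974). Taking expectations and using Jensen's inequality, we obtain

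$$4\pi^2\sum_{j\ne0}j^2(g*g)_j\,\sigma_j\ \ge\ \frac1a\Big(\sum_jg_j\Big)^2-\sum_jg_j^2\qquad\text{for all }\sigma\in\mathcal C(a).\tag{9}$$

Let $g_j$ be $1/a$ times the $N(0,2/9)$ density at $j/a$, and let $f$ be the $N(0,4/9)$ density. The Cauchy–Schwarz inequality and convergence of Riemann sums give

$$4\pi^2\sqrt2\,c_*\ge\frac{1-f(0)}{\big(\int x^4f(x)^2dx\big)^{1/2}}=3\pi^{1/4}\Big(1-\frac3{2\sqrt{2\pi}}\Big)>1.6 .$$

Hence $c_*>1/35$. By monotonicity, $v(a)>0$ for every $a$.

**Upper bound.** Let $b=7/5$, and let $X$ have density $h(x)=30x^4(b-x)/b^6$ on $[0,b]$, so that $\mathbb EX=1$. Let $U$ be independent of $X$ and uniform on $[0,1]$. With $\{\cdot\}$ denoting the fractional part, the stationary process $R(x)=X^{-1}(\tfrac12-\{Xx+U\})$ has spectral density

$$\frac1{4\pi^2}\sum_{l\ge1}f_l(|\xi|),\qquad f_l(\xi)=\frac{h(\xi/l)}{l\,\xi^2}.$$

For $l\le l'$, direct integration gives

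$$\int_0^\infty f_lf_{l'}=\frac{900}{b^5l'^5}\Big(\frac1{30}-\frac{l}{42\,l'}\Big).$$

After centering, $R(px)/p$ on $[0,1)$ is a sawtooth with at most $p+1$ jumps in expectation. By (8) and Plancherel's theorem,

$$(4\pi^2\sqrt2\,c_*)^2\le2\sum_{l,l'\ge1}\int_0^\infty f_lf_{l'}=\frac{60}{7b^5}\big(9\zeta(4)-7\zeta(5)\big)<3.96 .$$

Hence $c_*<1/28$.

**Weights.** Let $\sigma^*$ be the element of least norm in the $\ell_2$-closure of $\mathcal C(a)$. It is even and nonnegative. The projection theorem gives $\langle\sigma^*,\sigma\rangle\ge v(a)^2$ on $\mathcal C(a)$. Take $w=\sigma^*/v(a)$. $\square$

### B.3 Proof of Theorem 4.1

A change can make at most two of the differences $\mu_{b+1}-\mu_b$ nonzero. Each CUSUM vector equals $c(B-c)/B^2\le1/4$ times a difference of two averages of the $\mu_b$. For a law in $\mathcal A_T(K)$, it follows that

$$\mathcal D^{1/2}\le\frac14\sum_b\|\mu_{b+1}-\mu_b\|\le\frac14\sqrt{2Kq},\qquad\text{that is,}\qquad8\mathcal D\le Kq.\tag{10}$$

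The partial sums of $B^{-1}(\hat\mu_b-\mu_b)$ form a martingale whose final second moment is at most $1/(2mB)$. By Doob's inequality, with probability at least $1-\alpha/2$,

$$|\widehat{\mathcal D}^{1/2}-\mathcal D^{1/2}|\le2(\alpha mB)^{-1/2}.\tag{11}$$

Write $\nabla$ for differencing in $b$, so that $\|\nabla\|\le2$. Write $\hat\mu^o=\mu^o+\xi^o$ and $\hat\mu^e=\mu^e+\xi^e$ with centered noise terms, and put $\Delta=\|\nabla(\mu^o-\mu^e)\|^2/4$. Then

$$\mathbb E\hat q=q-\Delta,\qquad\|\nabla\mu^o\|^2+\|\nabla\mu^e\|^2=2(q+\Delta).$$

The noise vectors are independent, each with second moment at most $1/m$. The two linear terms of $\hat q$ therefore have total variance at most $8(q+\Delta)/m$. The bilinear term is uncorrelated with them. Its variance is at most $6B/m^2$, because the squared entries of $\nabla^\top\nabla$ sum to at most $6B$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,

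$$|\hat q-q+\Delta|\le\Big(\frac{16(q+\Delta)}{\alpha m}+\frac{12B}{\alpha m^2}\Big)^{1/2}\le\frac{q+\Delta}2+\frac{12\sqrt B}{\alpha m}.\tag{12}$$

For part (1) we may assume $K\le B$. If bin $b$ contains $k_b$ changes, then $\|\mu_b^o-\mu_b^e\|\le2k_b/m$. Hence $\Delta\le4K^2/m^2\le4B^2/m^2$. By (12), the denominator in (2) is at least $q/2$. By (11), the numerator is at most $4\mathcal D$. Now (10) gives $\hat K\le K$.

For part (2), note that (11) and (12) hold for any product law and at any level. They give $\widehat{\mathcal D}-\mathcal D=o_p(1)$ and $[\hat q]_+=O_p(q+T^{-2/5})$. Each of $1/B$, $\sqrt B/m$ and $B^2/m^2$ is $O(T^{-2/5})$, which proves the first claim. Under Assumption 2 we have $q\le C/B$ and

$$\mathcal D\to\max_x\Big\|\int_0^x\mu-x\int_0^1\mu\Big\|^2>0.\qquad\square$$

### B.4 Proof of Theorem 4.2 (1)

Fix $\eta>0$ and $a\ge1$. Fix a rotation-invariant random sawtooth with $\mathbb E\,\#r\le a$, $\|r\|_\infty+\#r\le M$ and spectrum $\sigma$. Constants may depend on these choices. Put

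$$p(u)=I(u)^{1/3}+\eta\,d(u)^{-1/3},\qquad A_\eta=\int_0^1p,\qquad\beta=\frac{(1+\eta)(a+1)A_\eta}{K}.$$

Then $p\asymp d^{-1/3}$ and $\beta\asymp T^{-2/5}$.

**Construction.** Cut each component of $[0,1]\setminus S$ into consecutive intervals $F$ with $\int_Fp=\beta$, the last one possibly smaller. On the $j$-th interval counted from the nearer end, $j\ge3$, we have $d(u)\asymp(j\beta)^{3/2}$. Its length $\ell$ therefore satisfies

$$\ell\asymp j^{1/2}\beta^{3/2},\qquad\ell/d\asymp1/j,\qquad\epsilon_F\asymp T\beta^3\asymp T^{-1/5},\qquad T\ell\ge T^{2/5}/C .\tag{13}$$

Choose a constant $j_0$ such that Lemma 3 applies for all $j>j_0$ and large $T$. On those intervals use independent imitations. On the first and last $j_0$ intervals of each component use the constant law $P_x$, where $x\in S$ is the adjacent endpoint. Call the resulting mixture $\mathbb Q_T$.

The number of changes is at most $\sum_F(\#r_F+1)+C$, and the sum has at most $A_\eta/\beta$ terms. By the law of large numbers, this number is at most $K$ with probability tending to one. Thus $\mathbb Q_T$ is within $o(1)$ in total variation of a mixture of laws in $\mathcal A_T(K)$.

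The constant stretches contain $O(T\beta^{3/2})$ sample points, all within distance $O(\beta^{3/2})$ of $S$. By Lemma 2, restoring their gradual laws costs $O(T\beta^3)=o(1)$ in squared Hellinger distance. We may therefore work with the likelihood ratio $\prod_F\Lambda_F$ over the remaining intervals. Its factors are independent under $\mathbb P_T$.

**Asymptotic normality.** By Lemma 3 and (13),

$$\sum_F\mathbb ER_F^2\le CT^{-1/5}\sum_jj^{-2}+CT^{2/5}T^{-3/5}\to0 .$$

Fix $\delta>0$. Consider the intervals at distance at least $\delta$ from $S$, and choose $u_F\in F$. Uniformly over these intervals, $\ell=(1+o(1))\beta/p(u_F)$ and

$$\mathbb EV_F^2=\tfrac12T^2\ell^6\big\{I(u_F)^2\|\sigma\|_2^2+o(1)\big\},\qquad\mathbb EV_F^4\le C\epsilon_F^4 .$$

The first relation is a Riemann sum for $\iint\gamma(x-y)^2dx\,dy$. The second is Lemma 1, and these fourth moments sum to $o(1)$.

For large $T$, the other intervals number $O(\delta^{2/3}/\beta)$, so their total variance is $O(\delta^{2/3})$. Letting $\delta\to0$, we see that the array $(V_F)$ satisfies Lindeberg's condition and that

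$$\sum_F\mathbb EV_F^2\to\lambda'^2:=\tfrac12\|\sigma\|_2^2\,\theta^2\big\{(1+\eta)(a+1)A_\eta\big\}^5\int_0^1\frac{I^2}{p^5}.$$

Both statements carry over to $(\Lambda_F-1)$. Hence $\sum_F(\Lambda_F-1)$ converges weakly to $N(0,\lambda'^2)$. Moreover, $\max_F|\Lambda_F-1|\to0$ and $\sum_F(\Lambda_F-1)^2\to\lambda'^2$ in probability. Expanding the logarithm gives

$$\log\prod_F\Lambda_F\xrightarrow{w}N(-\lambda'^2/2,\ \lambda'^2)\quad\text{under }\mathbb P_T.\tag{14}$$

**Conclusion.** By (14) and Le Cam's lemmas (van der Vaart, 1998, Chapter 6), the two sequences of laws are mutually contiguous, and the limit under $\mathbb Q_T$ is $N(\lambda'^2/2,\lambda'^2)$. A test of asymptotic level $\alpha$ rejects under $\mathbb Q_T$ with probability at most $\alpha+o(1)$. The Neyman–Pearson lemma bounds its power under $\mathbb P_T$ by $\Phi(\lambda'-z_\alpha)+o(1)$.

Since $p\ge I^{1/3}$, we have $\int I^2/p^5\le A$. Let $\eta\to0$, then $\|\sigma\|_2\to v(a)$, then $a\to\infty$. The resulting upper bound on $\lambda'$ tends to $c_*\theta A^3=\lambda$. $\square$

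### B.5 Proof of Theorem 4.2 (2) and (3)

In this subsection, $x\lesssim y$ means $x\le CL^Cy$, and $x\approx y$ means $x\lesssim y\lesssim x$. We condition on the training sample and assume $\hat A\ge1/L$, since otherwise the test accepts. We argue along arbitrary sequences of laws and training values, so the conclusions are uniform.

By (4), for each retained $i$,

$$\|\psi_i\|^2\le L,\qquad\langle\psi_i,\hat\Sigma_i\psi_i\rangle\le1,\qquad\langle\psi_i,\hat\delta_i\rangle=\hat I_i^{1/2}.\tag{15}$$

In particular $|Z_t|\le\sqrt L$. By (5), $m_i\approx T^{3/5}$ and $\varepsilon\approx T^{-1/5}$. Each $J_i$ has $T'/n+O(1)$ non-training points, so $N\sim K/L$ and $a\sim L$. Proposition 3.1 now gives

$$\frac{N\varepsilon\,v(a)}{\sqrt{2N}}=(1+o(1))\,c_*\theta\hat A^3.\tag{16}$$

**Decomposition.** In a block, write $Z_t=g_t+\xi_t$ with $g_t=\mathbb EZ_t$, and put $\rho_b=\mathbb E\hat\rho_b$. Let $G_{st}=\langle e_s,We_t\rangle$. The operator $W$ is positive semidefinite with Hilbert–Schmidt norm one, so $\sum_{s,t}G_{st}^2\le1$. It commutes with rotations, so every $G_{tt}$ equals $\omega$. Thus $0\le\omega\le m^{-1/2}$.

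Write $D_b(Z)=Z^\top(\mathrm{Id}-\Gamma)Z$, where $\Gamma$ averages over the cyclic lags $\pm1,\dots,\pm n$. The matrix $\Gamma$ has zero diagonal, operator norm one and squared Frobenius norm $m/(2n)$. The terms $\omega\sum_t\xi_t^2$ cancel in (6), which leaves

$$X_b=E_b+U_b-\omega D_b(g)+R_b,$$

where

$$E_b=\langle\rho_b,W\rho_b\rangle\ge0,\qquad U_b=\sum_{s\ne t}G_{st}\xi_s\xi_t,$$

$$R_b=2\sum_t\xi_t\langle e_t,W\rho_b\rangle+\omega\,\xi^\top\Gamma\xi-2\omega\,\xi^\top(\mathrm{Id}-\Gamma)g .$$

The pairs $(U_b,R_b)$ are centered and independent across blocks. We have $\|W\rho_b\|^2\le E_b$ and $\|(\mathrm{Id}-\Gamma)g\|^2\le2D_b(g)$. Together with Lemma 1, these give

$$\mathbb EU_b^4\lesssim1,\qquad\mathbb ER_b^2\lesssim E_b+n^{-1}+\omega^2D_b(g).\tag{17}$$

Under the null, a block with $k_b$ changes has at most $h(k_b+1)$ indices $t$ with $g_{t+h}\ne g_t$. Hence $D_b(g)\lesssim n(k_b+1)$, and $\sum_bk_b\le K$. Under Assumption 2, $g$ varies by $\lesssim m/T$ within a block, so $D_b(g)\lesssim m^3/T^2\lesssim1$. In both cases,

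$$\sum_b\omega D_b(g)\lesssim T^{-3/10}nK\lesssim T^{3/20}.\tag{18}$$

Put $E=\sum_bE_b$ and $s^2=\max\{N/L,\sum_b\mathbb EU_b^2\}$. Then $s\approx T^{1/5}$.

Suppose that $E\le T^{1/4}$. By (17) and (18), $\sum_b\mathbb ER_b^2\lesssim T^{7/20}$, so this sum is $o(s^2)$. The standard deviations of $\sum_bE_bU_b$ and $\sum_bU_b^2$ are $\lesssim T^{1/4}$, so they too are $o(s^2)$. Therefore

$$\sum_bX_b=E+\sum_bU_b+o_p(s),\qquad\Big(\sum_bX_b^2\Big)^{1/2}=\Big(\sum_bE_b^2+\sum_b\mathbb EU_b^2\Big)^{1/2}+o_p(s).\tag{19}$$

Also, $s^{-4}\sum_b\mathbb EU_b^4\to0$. By Lyapunov's theorem, every subsequence has a further subsequence along which $\sum_bU_b/s$ converges weakly to a centered normal law of variance at most one. The variance equals one if $s^2>N/L$ along that subsequence.

**Level.** Under the null, $\rho_b/\sqrt\varepsilon$ is, up to a constant, a sawtooth with at most $k_b+1$ jumps. Choosing $b$ uniformly gives a random sawtooth with at most $1+K/N=a$ jumps in expectation. By (3),

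$$E\ge N\varepsilon\,v(a).\tag{20}$$

By passing to subsequences, it suffices to treat two cases.

If $E>T^{1/4}$, then (17) and (18) give $\sum_bX_b=(1+o_p(1))E$, whereas $N\varepsilon v(a)\lesssim T^{1/5}$. The rejection probability tends to zero.

If $E\le T^{1/4}$, then (19) and (20) bound the left-hand side of the inequality in (7) by $-\sum_bU_b+o_p(s)$. Equation (19) also gives $\hat s\ge(1-o_p(1))s$. Since $z_\alpha>0$, the rejection probability is at most $\alpha+o(1)$. This proves part (2).

**Accuracy of training.** Now suppose the conditions of part (3) hold, and let $\Sigma_u$ be the covariance operator of $\phi(Y)$ under $P_u$. By (1), $\mu$ is differentiable off $S$, with $\mu'(u)=\mathbb E_u[s_u\phi]$ and

$$\|\mu(u+h)-\mu(u)-h\mu'(u)\|\le Ch^2d(u)^{-3/2}\quad\text{for }|h|\le c_0d(u).$$

Since $\|\mu'\|^2\le I$ and $\mu$ is non-constant, $A>0$.

Call $J_i$ *interior* if its distance from $S$ is at least $n^{-1/3}$. Only $O(n^{2/3})$ intervals are not interior. With probability tending to one,

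$$\|\hat\delta_i-\mu'(u)\|+\|\hat\Sigma_i-\Sigma_u\|\le Cn^{-1/2}\quad\text{for all interior }J_i\text{ and all }u\in J_i.\tag{21}$$

Indeed, the expansion above bounds the bias of $\hat\delta_i$, and Lemma 2 bounds the bias of the empirical first and second moments of $\phi$. The centered parts have second moments $O(n^3L/T)$. Chebyshev's inequality and a union bound give failure probability $O(n^5L/T)\to0$. From now on we take training values that satisfy (21).

For $u\notin S$, the variational formula for a resolvent gives

$$\langle\mu'(u),(\Sigma_u+L^{-1})^{-1}\mu'(u)\rangle=I(u)-\inf_{\psi\in\mathcal H}\big\{\operatorname{Var}_u(s_u-\psi)+L^{-1}\|\psi\|^2\big\}\longrightarrow I(u).$$

The limit holds because $\mathcal H+\mathbb R$ is dense in $L^2(P_u)$ (Fukumizu et al., 2009). To verify the density, let $f$ be orthogonal to this space. Then $f_+P_u$ and $f_-P_u$ have the same mass and the same embedding, so $f=0$.

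By (21), the value $\hat I_i$ for the interval containing $u$ differs from the left-hand side above by $O(L^2n^{-1/2})$. It therefore tends to $I(u)$, and the interval is eventually retained if $I(u)>0$. Fatou's lemma gives

$$\liminf\hat A\ge A.\tag{22}$$

**Power.** On a retained interior interval, (15) and (21) give

$$|\langle\psi_i,\mu'(u)\rangle-\hat I_i^{1/2}|\lesssim n^{-1/2},\qquad\operatorname{Var}Z_t\le1+o(1).$$

The $t$-th observation of a block is taken at rescaled time $\text{const}+t/T'+O(1/T)$. By (5), $\hat I_i^{1/2}m_i^{3/2}/T'=\sqrt\varepsilon\,(1+O(1/m_i))$. Hence $\rho_b$ differs from a constant by $\lesssim\sqrt{\varepsilon/n}$ uniformly. For these blocks, $E_b\lesssim\varepsilon/n$ and $\mathbb EU_b^2\le2+o(1)$.

The other blocks number $\lesssim Nn^{-1/3}$. Each has $\mathbb EU_b^2\lesssim1$ and, by Assumption 2, $E_b\lesssim\varepsilon$. Consequently,

$$E\lesssim N\varepsilon n^{-1/3},\qquad E=o(s),\qquad s^2\le(2+o(1))N .$$

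By (19), $\hat s/s\to1$ in probability, and the left-hand side of the inequality in (7) equals $N\varepsilon v(a)-\sum_bU_b+o_p(s)$. By (16) and (22), $N\varepsilon v(a)/s\ge\lambda-o(1)$.

Along a subsequence with $s^2>N/L$, the variable $\sum_bU_b/s$ is asymptotically standard normal, so the power is at least $\Phi(\lambda-z_\alpha)-o(1)$. Along a subsequence with $s^2=N/L$, we have $N\varepsilon v(a)/s\to\infty$, and the same lower bound holds. Parts (1) and (2) give the matching upper bound. $\square$

### B.6 Proof of Corollary 4.1

Let $0<\theta<\infty$. By (14), $\mathrm{TV}(\mathbb P_T,\mathbb Q_T)\to2\Phi(\lambda'/2)-1$. The limits at the end of Section B.4 then give the upper bound.

For the lower bound, use $\varphi_T^*$ with $z_\alpha=\lambda/2$. Its rejection probability tends to $\Phi(\lambda/2)$ under $\mathbb P_T$. Under mixtures of null laws it is at most $1-\Phi(\lambda/2)+o(1)$, uniformly.

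The cases $\theta=0$ and $\theta=\infty$ follow because the infimum is nonincreasing in $K$ and $A>0$. $\square$

### B.7 Proof of Theorem 4.5

Put $\tau(u)=\int_0^ud^{-1/2}\big/\int_0^1d^{-1/2}$ and $p=\lfloor x_T/2\rfloor$. The cells of level $j\ge0$ are the preimages under $\tau$ of the intervals $[l/(2^jp),(l+1)/(2^jp))$. Keep only the finitely many cells that contain at least two sample points.

Fix $M>0$, and mark each cell independently with probability $M/p$. If $t/T$ lies in a marked cell, replace $P_{t/T}$ by the law at the left endpoint of the largest such cell. The modified sequence is constant on every marked cell. By Lemma 2, its expected squared Hellinger distance from $\mathbb P_T$ is at most

$$T\sum_{j\ge0}\frac Mp\cdot\frac{C}{(2^jp)^2}\le\frac{CMT}{p^3}\to0 .$$

Under each modified law, the probability that a reported pair lies inside a marked cell is at most $\alpha$. Under $\mathbb P_T$, with marks independent of the data, this probability is therefore at most $\alpha+o(1)$.

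Suppose $\hat N\ge2p$. At most $p$ of the disjoint intervals $(s/T,t/T]$ contain a level-zero boundary. For each other pair, take the smallest cell that contains both $s/T$ and $t/T$. The point at which this cell is divided lies in $(s/T,t/T]$, so distinct pairs give distinct cells. There are at least $p$ such cells, and at least one is marked with probability at least $1-e^{-M}$. Hence

$$(1-e^{-M})\,\mathbb P_T(\hat N\ge x_T)\le\alpha+o(1).$$

Let $T\to\infty$ and then $M\to\infty$. $\square$

### B.8 Proof of Lemma 2

By (1), $H(P_u,P_{u+h})\le C|h|\,d(u)^{-1/2}$ for $|h|\le c_0d(u)$. The triangle inequality along finer and finer partitions proves the claim on compact intervals that avoid $S$. Continuity of the path and integrability of $d^{-1/2}$ extend it up to and across the points of $S$. $\square$

### B.9 Proof of Lemma 3

For fixed $r$, write

$$\zeta_t=\frac{dP_{t/T+h_t}}{dP_{t/T}}(Y_t)-1=h_t\,s_{t/T}(Y_t)+\varrho_t .$$

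Under the gradual law, $\zeta_t$ and $\varrho_t$ are centered. By (1), $\mathbb E\zeta_t^2\le C\ell^2/d$ and $\mathbb E\varrho_t^2\le C\ell^4/d^3$. There are at most $2T\ell$ sample points in $F$.

Expand $\Lambda_F=\mathbb E_r\prod_t(1+\zeta_t)$. Terms indexed by different sets of sample points are orthogonal, and Jensen's inequality bounds their second moments. We treat them by order.

* Since $\mathbb E_rh_t=0$, the first-order term is $\sum_t\mathbb E_r\varrho_t$. Its second moment is at most $CT\ell^5/d^3=C\epsilon_F\ell^2/d^2$.
* The second-order term is $V_F$ plus products containing a factor $\varrho_t$. We have $\mathbb EV_F^2\le C(T\ell)^2\ell^4/d^2=C\epsilon_F^2$. The other products contribute at most $C\epsilon_F^2\ell^2/d^2$.
* The terms of order at least three contribute at most $\sum_{l\ge3}(C\epsilon_F)^l/l!\le C\epsilon_F^3$.

Adding these bounds proves the lemma. $\square$

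## C More Related Work

**Quadratic variation.** Müller and Stadtmüller (1999) used squared differences to estimate the sum of squared jumps of a regression function and to test a smooth null hypothesis. Balcan et al. (2012) used local disagreement to test whether a set is a union of few intervals. The statistic $\hat q$ follows the same principle. Here the step function is the null hypothesis, and small quadratic variation is evidence against it.

**Minimax testing.** Quadratic tests, least favorable mixtures and Gaussian power envelopes are classical in signal detection (Ermakov, 1991; Ingster and Suslina, 2003), where $2/5$ is the separation exponent for Lipschitz signals. Composite nulls defined by a count have been studied for sparse vectors (Carpentier and Verzelen, 2019) and histograms (Canonne et al., 2022), with worst-case separation rates. Theorem 4.2 instead gives the exact power against each fixed regular path.

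**The constant.** The cube-root allocation of steps is the analogue of the quantization rule of Panter and Dite (1951). Random point configurations with little low-frequency energy are called hyperuniform (Torquato and Stillinger, 2003). The problem defining $v(a)$ concerns such configurations, with signed weights allowed.
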